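# An order-optimal bound on the number of slow processes of hyperbounded symmetrized propagators

Claude

*Autonomous unpublished manuscript*

Wu and Noé showed that a compact operator with a continuous, positive, symmetric kernel and spectral radius 1 is the symmetrized propagator of a reversible Markov process. Here, we extend this theorem to a class of noncompact operators and determine, up to constant factors, how many slow processes a hyperbounded propagator can have. Let $1<p\le2\le q<\infty$ with $p<q$. Consider a self-adjoint, positivity preserving operator with spectral radius 1 on a probability space, whose norm from $L^p$ to $L^q$ is at most $M$. We prove that its $(n+1)$-th singular value is at most
$$\sqrt{\frac{p-1}{q-1}}+C_{p,q}\sqrt{\frac{M^{pq/(q-p)}-1}{n}}.$$
The bound does not depend on the state space. The first term is exact, and the second, when capped at 1, is optimal up to a constant factor simultaneously for all $n\ge1$ and $M\ge1$. We give applications to kernels with Gaussian envelopes, defective logarithmic Sobolev inequalities, and nonreversible dynamics.

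## I. INTRODUCTION

Kinetic models of molecular systems retain a few dominant eigenpairs of a Markov propagator and discard the others.[1,2] In the Markov transition models of Wu and Noé,[1] the fitted object is a symmetric kernel, from which the stationary distribution and the transition probabilities are recovered. Their Theorem 1 justifies this step: a compact integral operator on $L^2(\mathbb R^d)$ with spectral radius 1 and a continuous, positive, symmetric kernel is the symmetrized propagator of a reversible Markov process. Compactness, however, can fail for systems with infinitely many degrees of freedom. Even when it holds, it does not say how many eigenpairs must be retained.

The classical substitute for compactness is hyperboundedness, i.e., boundedness from $L^p$ to $L^q$ for some $q>p$ on a probability space. If $M$ is the corresponding norm, we write $V=M^{pq/(q-p)}$. For $p=2$, Gross[3] proved that the top of the spectrum is then an eigenvalue, with multiplicity at most $V$. Simon and Høegh-Krohn[4] conjectured that ergodic, reversible, hyperbounded Markov semigroups have a spectral gap, and Miclo[5] proved the conjecture. Wang[6] found a necessary and sufficient tail condition for the gap. Glück[7] treated general positive operators, related the problem to theorems of Lotz and Martínez, and obtained a uniform but nonexplicit bound on the essential spectral radius. The qualitative theory is therefore well developed.

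Less is known about the individual eigenvalues. For $M=1$, the second eigenvalue is at most $\sqrt{(p-1)/(q-1)}$ by a perturbation argument of Simon and Rothaus,[8,9] and explicit gaps are available when $M$ is small.[10] For general $M$, Miclo (Theorem 14 of Ref. 5) bounded higher eigenvalues of reversible Markov operators through higher-order Cheeger inequalities.[11,12] With the optimal such inequality, recently proved by Li,[13] this approach gives
$$\lambda_n\le 1-c\,\frac{\left(1-(V/n)^{1/p-1/q}\right)^2}{\log(n+1)},\qquad n>V.\tag{1}$$
This estimate has two limitations: (i) the gap it provides tends to zero as $V$ grows, however $n$ is chosen, and (ii) the operator must already be a Markov operator, so that its stationary distribution must be known.

In the present paper, we remove both limitations and find the optimal order of the bound when $1<p\le2\le q<\infty$. At most $1+C(V-1)/\varepsilon^2$ eigenvalues exceed $\sqrt{(p-1)/(q-1)}+\varepsilon$ in modulus. Thus the quantity $V$, which bounds the multiplicity of the top eigenvalue in Gross's theorem, also controls the entire spectrum above this threshold, and does so linearly. The result can be viewed as a dimension-free counterpart of the Cwikel–Lieb–Rozenblum estimates, which rest on Sobolev inequalities.[14] Complete proofs are given in the supplementary material that follows Sec. V.

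## II. SYMMETRIZED PROPAGATORS AND THEIR DOMINANT SPECTRA

Let $X$ be a standard Borel space with a reference probability measure $\mu$, which need not be stationary. All functions are real, and $s'=s/(s-1)$ denotes the conjugate of an exponent $s$. A bounded operator $\mathcal S$ on $L^2(\mu)$ is *positivity preserving* if $f\ge0$ implies $\mathcal Sf\ge0$. It is *irreducible* if, in addition, $\langle 1_E,\mathcal S1_{X\setminus E}\rangle>0$ whenever $0<\mu(E)<1$.

We call $\mathcal S$ the *symmetrized propagator* of a reversible Markov process $\{x_{k\tau}\}_{k\ge0}$ if the process has a transition kernel $P$ that is reversible with respect to a probability measure $\pi=\phi^2\mu$, with $\phi>0$ almost everywhere, and
$$\mathcal Sf=\phi\,P(f/\phi).\tag{2}$$
The setting of Ref. 1 is recovered by choosing any positive continuous probability density $\pi_0$ on $\mathbb R^d$, setting $\mu=\pi_0\,\mathrm dx$, and identifying $u\in L^2(\mathbb R^d)$ with $u/\sqrt{\pi_0}\in L^2(\mu)$.

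Since our operators need not be compact, we describe their dominant spectra by the singular values
$$\sigma_n(\mathcal S)=\inf_{\operatorname{rank}\mathcal R<n}\|\mathcal S-\mathcal R\|_{2\to2},\qquad \sigma_\infty(\mathcal S)=\lim_{n\to\infty}\sigma_n(\mathcal S).\tag{3}$$
They have the following standard properties:

1. $\sigma_\infty(\mathcal S)=0$ if and only if $\mathcal S$ is compact.
2. $\sigma_{n+k-1}(\mathcal H+\mathcal K)\le\sigma_n(\mathcal H)+\sigma_k(\mathcal K)$.
3. If $\mathcal S$ is self-adjoint and $\sigma_n>\sigma_\infty$, then $\sigma_1,\dots,\sigma_n$ are the moduli of its $n$ dominant eigenvalues, counted with multiplicity. Retaining these $n$ eigenpairs approximates $\mathcal S^k$ with error $\sigma_{n+1}^k$.

Throughout the paper, $1<p\le2\le q<\infty$, $p<q$, and
$$r=\sqrt{\frac{p-1}{q-1}},\qquad \alpha=\frac1p-\frac1q.\tag{4}$$
The symbols $C,c,C_i,c_i$ denote positive constants depending only on $p$ and $q$. Our main result is the following theorem:

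**Theorem 1.** *Let $\mathcal S$ be a self-adjoint, positivity preserving operator on $L^2(\mu)$ with spectral radius 1. Suppose that $\mathcal S=\mathcal H+\mathcal K$, where $\mathcal H$ is self-adjoint and positivity preserving, and, for some $V>0$,*
$$\|\mathcal H\|_{2\to2}\le1,\qquad \|\mathcal H\|_{p\to q}\le V^\alpha,\qquad \sigma_\infty(\mathcal K)<1-r.\tag{5}$$

*(i) If $\mathcal S$ is irreducible, then it is the symmetrized propagator of a reversible Markov process. The distribution $\pi$ is unique, and $P$ is unique up to a null set.*

*(ii) For all $n,k\ge1$,*
$$\sigma_{n+k-1}(\mathcal S)\le r+C\sqrt{\frac Vn}+\sigma_k(\mathcal K).\tag{6}$$

*(iii) If $\mathcal K=0$, then $V\ge1$ and, for all $n\ge1$,*
$$\sigma_{n+1}(\mathcal S)\le r+C\sqrt{\frac{V-1}{n}}.\tag{7}$$
*In particular, for every $\varepsilon>0$, at most $1+C^2(V-1)/\varepsilon^2$ eigenvalues have modulus at least $r+\varepsilon$.*

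*Proof.* See supplementary material, Sec. D. □

The theorem of Wu and Noé is contained in part (i), with $\mathcal H=0$ and $\mathcal K=\mathcal S$. Noncompact operators are also covered. For example, the infinite-dimensional Ornstein–Uhlenbeck operator with correlation $r$ satisfies (5) with $\mathcal K=0$ and $V=1$,[15] and its eigenvalue $r$ has infinite multiplicity. Part (i) on its own can also be deduced from the Lotz–Martínez theorem (Theorem 2.1 of Ref. 7). The new content lies in (6) and (7).

The next theorem shows that (7) cannot be improved beyond its constant, even for the operators considered in Ref. 1.

**Theorem 2.** *Let $V\ge1$ and $n\ge1$, and let $\mu$ be the standard normal distribution on $\mathbb R$. Let $\sigma^*_{n+1}(V)$ be the supremum of $\sigma_{n+1}(\mathcal S)$ over all compact operators on $L^2(\mu)$ that have a continuous, positive, symmetric kernel, spectral radius 1, and $\|\mathcal S\|_{p\to q}\le V^\alpha$. Then*
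$$c\min\left\{1,\sqrt{\frac{V-1}n}\right\}\le\sigma^*_{n+1}(V)-r\le C\min\left\{1,\sqrt{\frac{V-1}n}\right\}.\tag{8}$$

*Proof.* See supplementary material, Sec. E. □

*Remark 1.* A self-adjoint operator has the same norm from $L^p$ to $L^q$ as from $L^{q'}$ to $L^{p'}$. Replacing $(p,q)$ by $(q',p')$ changes neither $r$ nor $\alpha$. In Sec. III and the supplementary material, we therefore assume $q'\le p$. Then
$$q'<2,\qquad p/q\le r.\tag{9}$$
The second inequality is equivalent to $1/(qq')\le1/(pp')$, which holds because $t(1-t)$ decreases on $[1/2,1]$ and $1/q'\ge1/p\ge1/2$.

## III. FINITE TRANSITION MODELS

### A. Model definition

Theorem 1 will be reduced to an estimate for matrices that is uniform in their size. It is convenient to absorb $V$ into the measure, since replacing $\mu$ by $V\mu$ divides the norm from $L^p$ to $L^q$ by $V^\alpha$.

A *finite model* $(X,m,T,A)$ consists of a finite set $X$, a strictly positive measure $m$ of arbitrary total mass, a matrix $T$ with nonnegative entries that is self-adjoint on $L^2(m)$, and a number $A\in(0,1]$. We require
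$$\|T\|_{2\to2}\le1,\qquad\|T\|_{p\to q}\le1,\tag{10}$$
and
$$\|(Tf-A)_+\|_2\le A\quad\text{whenever }\|f\|_2\le1.\tag{11}$$
Here $Tf(x)=\sum_yT(x,y)f(y)$, and all norms refer to $m$. The eigenvalues are ordered as $\lambda_1(T)\ge\lambda_2(T)\ge\cdots$.

Given (10), condition (11) always holds with $A=1$. A small value of $A$ means that $T$ flattens every normalized function. This parameter does not appear in Theorem 1, but keeping track of it allows us to avoid a logarithmic loss in $V$.

### B. Eigenpairs of finite models

We need two facts. The first says that dominant eigenfunctions have exponential tails relative to a common envelope.

**Lemma 1.** *For a finite model, let $w=\sup_{k\ge0}T^k1$. Then $w\ge1$ and $\|w\|_2^2\le8m(X)$. If $f$ is a linear combination of eigenfunctions with eigenvalues at least $r$, and $\|f\|_2\le1$, then*
$$m\{|f|>C_1Atw\}\le e^{-t},\qquad t\ge1.\tag{12}$$

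*Proof.* See supplementary material, Sec. A. □

The second gives a small value of $A$ for a chain that moves only between highly correlated directions, provided that these directions are well spread out.

**Lemma 2.** *Let $P$ be a stochastic matrix that is self-adjoint on $L^2(m)$, where $m$ is a strictly positive measure on a finite set $X$, and suppose that $\|P\|_{p\to q}\le1$. Let $U(x)\in\mathbb R^n$ be unit vectors, and let $\delta,\ell>0$ and $G\ge1$ satisfy*

1. *$U(x)\cdot U(y)\ge r+\delta$ whenever $P(x,y)>0$;*
2. *$m\{\theta\cdot U>\ell t\}\le Ge^{-t}$ for all unit vectors $\theta$ and all $t\ge1$.*

*Then $(X,m,P,A')$ is a finite model for some*
$$A'\le6G\exp(-c_2\delta/\ell).\tag{13}$$

*Proof.* See supplementary material, Sec. B. □

Together, the lemmas give the central estimate.

**Proposition 1.** *For every finite model and every $n\le|X|$,*
$$\lambda_n(T)\le r+C\sqrt{\frac{A\,m(X)}n}.\tag{14}$$

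*Proof.* See supplementary material, Sec. C. □

The argument can be outlined as follows:

1. Among models with a bounded number of states, choose one that nearly attains the best constant in (14).
2. Embed its states in the unit sphere by means of the first $n$ eigenfunctions.
3. Keep only transitions whose endpoints have inner product above $r$ by a suitable margin, and normalize them to a new Markov chain.
4. Apply the lemmas. If the best constant were large, the new chain would have so small a parameter $A'$ that it would violate (14) with that same constant.

Normalized spectral embeddings and their Gaussian projections come from the work on higher-order Cheeger inequalities.[11,12] The exponential test functions used for Lemma 2 are those that show the sharpness of Nelson's inequality.[15]

## IV. APPLICATIONS

### A. Kernels with Gaussian envelopes

Let $N_1,\dots,N_J$ be normal densities on $\mathbb R^d$, and fix $r\in(0,1)$. Let $N_{ij}$ be a normal density on $\mathbb R^{2d}$ with marginals $N_i$ and $N_j$, all of whose canonical correlations are at most $r$. Suppose that an operator $\mathcal S$ on $L^2(\mathbb R^d)$ with spectral radius 1 has a symmetric kernel satisfying
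$$0<s_\tau(x,y)\le\sum_{i,j}W_{ij}\frac{N_{ij}(x,y)}{\sqrt{N_i(x)N_j(y)}},\qquad W_{ij}\ge0.\tag{15}$$
When all correlations vanish, the right side is a sum of products of Gaussians, as in the models of Ref. 1. Only an upper bound is required here, so the kernel itself may be far from Gaussian.

Take $p=q'=1+r$, which is consistent with (4), and $\pi_0=J^{-1}\sum_iN_i$. Nelson's inequality[15] states that
$$\iint f(x)g(y)N_{ij}(x,y)\,\mathrm dx\,\mathrm dy\le\|f\|_{L^p(N_i)}\|g\|_{L^p(N_j)}.$$
Since $N_i\le J\pi_0$, we have $\|f\sqrt{\pi_0/N_i}\|_{L^p(N_i)}\le J^{\alpha/2}\|f\|_{L^p(\pi_0)}$. Hence $\|\mathcal S\|_{p\to q}\le WJ^\alpha$ with $W=\sum_{i,j}W_{ij}$, and (7) yields
$$\sigma_{n+1}(\mathcal S)\le r+C\sqrt{\frac{J\,W^{(1+r)/(1-r)}-1}{n}},\tag{16}$$
where $C$ depends only on $r$.

For comparison, the Hilbert–Schmidt bound is $\sigma_n\le\|s_\tau\|_2/\sqrt n$. A single term of (15) with weight 1 and all correlations equal to $r$ already has 2-norm $(1-r^2)^{-d/2}$, whereas $d$ does not appear in (16).

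### B. Decay rates in continuous time

Consider a symmetric Markov semigroup $P_t$ on $L^2(\mu)$ with Dirichlet form $\mathcal E$. Its decay rates $0=\kappa_1\le\kappa_2\le\cdots$ are defined by $\sigma_n(P_t)=e^{-\kappa_nt}$. Assume the defective logarithmic Sobolev inequality
$$\int f^2\log f^2\,\mathrm d\mu\le\frac2\kappa\,\mathcal E(f,f)+D\qquad(\|f\|_2=1),\tag{17}$$
with $\kappa>0$ and $D\ge0$. Gross's theorem[16,17] then gives $\|P_t\|_{p\to q}\le e^{\alpha D}$ when $e^{-\kappa t}=r$. We apply (7) with $p=2$, $q=4$, and $V=e^D$. Taking logarithms and using $\log(1+x)\le x$, we obtain
$$\kappa_{n+1}\ge\kappa\left(1-C\sqrt{\frac{e^D-1}n}\right),\tag{18}$$
with an absolute constant $C$.

For $D=0$, this is the classical inequality $\kappa_2\ge\kappa$.[8,9] For any defect $D$, it shows that at most $1+C^2(e^D-1)/\varepsilon^2$ decay rates lie below $(1-\varepsilon)\kappa$. No assumption on dimension or curvature is needed.

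### C. Nonreversible dynamics

Let $\mathcal T$ be positivity preserving with $\|\mathcal T\|_{2\to2}=1$ and $\|\mathcal T\|_{2\to q}\le M$, where $2<q<\infty$. It need not be self-adjoint. The operator $\mathcal T\mathcal T^*$ is self-adjoint, has norm at most $M^2$ from $L^{q'}$ to $L^q$, and has singular values $\sigma_n(\mathcal T)^2$. For $p=q'$, the threshold in (4) is $1/(q-1)$. Taking square roots in (7) therefore gives
$$\sigma_{n+1}(\mathcal T)\le\frac1{\sqrt{q-1}}+C\sqrt{\frac{M^{2q/(q-2)}-1}{n}}.\tag{19}$$
Thus, for $p=2$, the bound on the best rank-$n$ approximation holds without reversibility.

## V. CONCLUSIONS

We have extended the theorem of Wu and Noé to sums of a hyperbounded positive contraction and a remainder with small essential norm, and supplied a bound on the dominant spectrum. For hyperbounded propagators with $1<p\le2\le q<\infty$, the largest possible excess of $\sigma_{n+1}$ over $r$ is of order $\min\{1,\sqrt{(V-1)/n}\}$. The hypothesis can be checked against any reference distribution, before the stationary distribution is known.

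Two questions remain for future work:

1. Optimal constants. We have not optimized the constants in (8), and the upper constant produced by the proof is large.
2. Other exponents. The change of density in Sec. C requires $p\le2\le q$. We do not know whether (7) holds, with the same threshold $r$, when both exponents lie strictly on the same side of 2.

## SUPPLEMENTARY MATERIAL

### A. Proof of Lemma 1

The term $k=0$ gives $w\ge1$. The bound on $\|w\|_2$ is a case of Stein's maximal theorem,[18] and we recall Rota's argument.[19]

By the Perron–Frobenius theorem, applied to each irreducible block of $T$, there is a function $v>0$ with $Tv\le v$. The operator $g\mapsto T(vg)/v$ is substochastic and self-adjoint on $L^2(v^2m)$. Increasing its diagonal entries gives a reversible stochastic matrix $Q$. Let $(x_k)$ be the corresponding chain with stationary distribution proportional to $v^2m$. Then $Q^kg(x_k)$ is a reverse martingale, and its conditional expectation given $x_0$ is $Q^{2k}g(x_0)$. Doob's inequality gives $\|\sup_kQ^{2k}g\|_2\le2\|g\|_2$ in $L^2(v^2m)$ for $g\ge0$. Consequently,
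$$\Big\|\sup_kT^{2k}g\Big\|_{L^2(m)}\le2\|g\|_{L^2(m)}\qquad(g\ge0).$$
Taking $g=1$ and $g=T1$ proves $\|w\|_2^2\le8m(X)$.

For the tail bound, we use a truncation iteration of De Giorgi type. Let $g\ge0$ and $\|g\|_2\le1$. By (11), $Tg\le A(1+u)$ for some $u\ge0$ with $\|u\|_2\le1$. For a constant $b\ge1$ chosen below, define
$$u_0=(u/b-1)_+,\qquad u_k=(Tu_{k-1}-2^{-k})_+,\qquad a_k=\|u_k\|_p^p.$$
Then $Tg\le Ab(2+u_0)$, and induction gives
$$T^{k+1}g\le Ab\Big(2T^k1+\sum_{j=1}^k2^{-j}T^{k-j}1+u_k\Big)\le Ab(3w+u_k).\tag{A1}$$

For $x\ge0$, $y>0$, and $s\ge p$, we have $(x-y)_+^p\le y^{p-s}x^s$. Using $s=2$ for $u_0$, and $s=q$ together with (10) for $u_k$, we find
$$a_0\le b^{-2},\qquad a_k\le2^{k(q-p)}a_{k-1}^{q/p}.$$
With $\beta=p/q$, it follows that
$$a_k^{\beta^k}\le b^{-2}\,2^{(q-p)\sum_{j\ge1}j\beta^j}.$$
Choose $b=b(p,q)$ so that the right side is at most $e^{-1/r}$. Since $\beta\le r$ by (9), we obtain $a_k\le\exp(-r^{-k-1})$. By (A1) and $w\ge1$,
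$$m\{T^{k+1}g>4Abw\}\le m\{u_k>1\}\le\exp(-r^{-k-1}).\tag{A2}$$

Now let $f$ and $t$ be as in the lemma, and choose $k\ge0$ with $r^{-k}\le t<r^{-k-1}$. We can write $f=r^{-k-1}T^{k+1}f_0$ with $\|f_0\|_2\le1$. Hence $|f|\le(t/r)T^{k+1}|f_0|$. Applying (A2) to $g=|f_0|$ proves (12) with $C_1=4b/r$. □

### B. Proof of Lemma 2

Put $u^2=(q'-1)/(8\ell)$ with $u>0$, and $\omega=3Ge^{-u^2\delta}$. We first show that
$$\langle g,Pf\rangle\le\omega\quad\text{whenever }0\le f,g\le1\text{ and }\|f\|_1,\|g\|_1\le1.\tag{B1}$$

Let $z$ be a standard normal vector in $\mathbb R^n$. For $s\in\{p,q'\}$, define
$$u_s=\frac u{\sqrt{s-1}},\qquad\psi_s(x)=\exp\left(u_s\,z\cdot U(x)-\frac{su_s^2}2\right).$$
Since $(p-1)(q'-1)=r^2$, the first assumption gives
$$\mathbb E[\psi_{q'}(x)\psi_p(y)]=\exp\left(u^2\Big(\frac{U(x)\cdot U(y)}r-1\Big)\right)\ge e^{u^2\delta}\tag{B2}$$
whenever $P(x,y)>0$. Moreover, $q'\le s\le2$ implies $s^2u_s^2\le1/(2\ell)$. Thus, for all $x,y$,
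$$\mathbb E[\psi_s(x)^s\psi_s(y)^s]=e^{s^2u_s^2\,U(x)\cdot U(y)}\le e^{1/2}+\frac12\int_1^\infty e^{t/2}\,1_{\{U(x)\cdot U(y)>\ell t\}}\,\mathrm dt.$$
Multiply this by $f(x)^sf(y)^s$ and integrate over $x$ and $y$. The second assumption, with $\theta=U(x)$, yields
$$\mathbb E\|f\psi_s\|_s^{2s}\le e^{1/2}+Ge^{-1/2}\le3G.$$
By Jensen's inequality, $\mathbb E\|f\psi_s\|_s^2\le3G$, and the same holds for $g$. Combining (B2), $\|P\|_{p\to q}\le1$, and the Cauchy–Schwarz inequality, we obtain
$$e^{u^2\delta}\langle g,Pf\rangle\le\mathbb E\langle g\psi_{q'},P(f\psi_p)\rangle\le\mathbb E\big[\|g\psi_{q'}\|_{q'}\|f\psi_p\|_p\big]\le3G.$$
This proves (B1).

We now verify (11). Since $P$ is a contraction on $L^2(m)$, the value $A'=1$ is always admissible. Suppose that $\omega<1$, and set $a=\omega^{1/4}$. It suffices to consider $f\ge0$ with $\|f\|_2\le1$. Define
$$v=(Pf-2a)_+,\quad E=\{v>0\},\quad f_1=f1_{\{a<f\le1/a\}},\quad f_2=f1_{\{f>1/a\}}.$$
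Then $m(E)\le a^{-2}$, $\|f_1\|_1\le1/a$, and $\|f_2\|_1\le a$. Since $P$ is stochastic, $v\le1_E(Pf_1+Pf_2)$. Applying (B1) to $af_1$ and $a^21_E$ gives
$$\|v\|_1\le\omega a^{-3}+a=2a.$$

By Jensen's inequality, $(Pf)^{2/p}\le P(f^{2/p})$, so that $\|v\|_{2q/p}\le\|Pf\|_{2q/p}\le1$. Hölder's inequality with $\vartheta=(q-p)/(2q-p)$ now gives
$$\|v\|_2\le\|v\|_1^\vartheta\,\|v\|_{2q/p}^{1-\vartheta}\le2a^\vartheta.$$
Since also $2a\le2a^\vartheta$, condition (11) holds in all cases with $A'=\min\{1,2\omega^{\vartheta/4}\}$. This implies (13) with $c_2=\vartheta(q'-1)/32$. □

### C. Proof of Proposition 1

Fix $N\ge1$, and define
$$\Lambda=\sup\ (\lambda_n(T)-r)_+\sqrt{\frac n{A\,m(X)}},\tag{C1}$$
where the supremum is over all finite models and indices with $n\le|X|\le N$.

This supremum is finite. Indeed, suppose that $\lambda_1(T)>r$, and let $f\ge0$ be a corresponding normalized eigenfunction. Hölder's inequality and (10) give $r<\|Tf\|_2\le m(X)^\alpha$, while (11) gives $r<A(1+\sqrt{m(X)})$. Hence $A\,m(X)\ge c$, and $\Lambda\le C\sqrt N$.

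We must bound $\Lambda$ independently of $N$. Assume $\Lambda>0$, and choose a model and an index $n$ such that
$$\Phi:=\varepsilon\sqrt{\frac n{AV}}\ge\frac\Lambda2,\qquad\text{where }\varepsilon=\lambda_n(T)-r>0,\quad V=m(X).\tag{C2}$$
Let $F=(f_1,\dots,f_n)$ consist of orthonormal eigenfunctions for the $n$ largest eigenvalues.

#### 1. Change of density

Let $v=\max\{1,|F|\sqrt{V/n}\}$, and set
$$\tilde m=v^2m,\qquad\tilde Tf=T(vf)/v,\qquad\tilde F=F/v.$$
The operator $\tilde T$ on $L^2(\tilde m)$ is unitarily equivalent to $T$. Since $v\ge1$ and $p,q'\le2$,
$$|\langle g,\tilde Tf\rangle_{\tilde m}|\le\|vg\|_{L^{q'}(m)}\|vf\|_{L^p(m)}\le\|g\|_{L^{q'}(\tilde m)}\|f\|_{L^p(\tilde m)}.$$
Also, if $\|f\|_{L^2(\tilde m)}\le1$, then
$$\|(\tilde Tf-A)_+\|_{L^2(\tilde m)}=\|(T(vf)-Av)_+\|_{L^2(m)}\le A.$$
Thus $(X,\tilde m,\tilde T,A)$ is a finite model. We drop the tildes, keeping the numbers $V,\varepsilon,\Phi$ from (C2). We then have
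$$m(X)\le2V,\qquad h:=|F|\le\sqrt{n/V},\qquad\|h\|_2^2=n.\tag{C3}$$
Let $w$ be the envelope given by Lemma 1 for this model, so that $\|w\|_2^2\le16V$.

#### 2. Selection of transitions

Put $U=F/h$ where $h>0$, and let $U$ be any unit vector elsewhere. Define the symmetric arrays
$$\Gamma(x,y)=\frac1n\,h(x)h(y)m(x)T(x,y),\qquad\xi(x,y)=U(x)\cdot U(y)-r.$$
We regard $\Gamma$ as a measure on ordered pairs. Its total mass is $\langle h,Th\rangle/n=1-\Delta$ for some $\Delta\in[0,1]$. Therefore,
$$\sum_{x,y}\Gamma\xi=\frac1n\sum_{i=1}^n\lambda_i(T)-r(1-\Delta)\ge\varepsilon+r\Delta.\tag{C4}$$

Let $B=16/r$ and $Z=\{Th>Bh\}$. On $Z$,
$$h\,Th\le\frac{(Th)^2}B\le\frac{4(Th-h)^2}B.$$
Since $\|Th-h\|_2^2\le2n\Delta$, the pairs with at least one endpoint in $Z$ have total mass at most
$$\frac2n\int_Zh\,Th\,\mathrm dm\le\frac{16\Delta}B=r\Delta.$$
Delete these pairs, and call the result $\Gamma_1$. By (C4) and $\xi\le1$,
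$$\sum_{x,y}\Gamma_1\xi\ge\varepsilon,\qquad\sum_y\Gamma_1(x,y)\le\frac{Bh(x)^2m(x)}n.\tag{C5}$$

The first inequality implies
$$\varepsilon\le\int_0^\infty\Gamma_1\{\xi\ge t\}\,\mathrm dt\le\frac\varepsilon2+\frac\varepsilon2\int_1^\infty\Gamma_1\{\xi\ge R\varepsilon/2\}\,\mathrm dR.$$
The last integral is thus at least 1, whereas $\int_1^\infty\frac13R^{-3/2}\,\mathrm dR<1$. Hence there is an $R\ge1$ with
$$\Gamma_1\{\xi\ge\delta\}\ge\eta,\qquad\text{where }\delta=\frac{R\varepsilon}2,\quad\eta=\frac13R^{-3/2}.\tag{C6}$$

Restrict $\Gamma_1$ to $\{\xi\ge\delta\}$. Then, as long as some remaining state $x$ has current row sum less than $\eta w(x)^2m(x)/(64V)$, delete that state together with its row and column. Each deletion removes at most twice the row sum, so the total loss is at most $\eta/2$.

We are left with a symmetric array $\Gamma'$ on a nonempty set $X'\subseteq X$, with total mass $\gamma\in[\eta/2,1]$. Its row sums $d$ satisfy
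$$\frac{\eta m}{64V}\le\frac{\eta w^2m}{64V}\le d\le\frac{Bh^2m}n\le\frac{Bm}V\qquad\text{on }X'.\tag{C7}$$

#### 3. The new model

On $X'$, define
$$P(x,y)=\frac{\Gamma'(x,y)}{d(x)},\qquad m'=LVd,\qquad L=\left(\frac{64}\eta\right)^{(1+\alpha)/\alpha}.$$
The matrix $P$ is stochastic and self-adjoint on $L^2(m')$. By (C7) and $\gamma\le1$,
$$\frac{\eta L}{64}\,m\le m'\le BL\,m\quad\text{on }X',\qquad m'(X')\le LV.\tag{C8}$$
Extend functions on $X'$ by zero. Using (C3), (10), (C8), and $1/p+1/q'=1+\alpha$, we obtain
$$|\langle g,Pf\rangle_{m'}|\le L\langle|g|,T|f|\rangle_m\le L\left(\frac{64}{\eta L}\right)^{1+\alpha}\|g\|_{L^{q'}(m')}\|f\|_{L^p(m')}.$$
The prefactor equals 1, so $\|P\|_{p\to q}\le1$.

The first assumption of Lemma 2 holds by construction. For the second, note that (C7) gives $w/h\le\sqrt{64BV/(\eta n)}$ on $X'$. For every unit vector $\theta$, Lemma 1 applies to the function $\theta\cdot F=h\,\theta\cdot U$. Together with (C8), this gives the second assumption with
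$$G=BL,\qquad\ell=C_1A\sqrt{\frac{64BV}{\eta n}}.$$

Set $\zeta=R^{1/4}A^{-1/2}\ge1$. By (C2) and (C6), $\delta/\ell$ is a constant multiple of $\zeta\Phi$. Hence $(X',m',P,A')$ is a finite model with
$$A'\le6BL\exp(-c\,\zeta\Phi).\tag{C9}$$

#### 4. Comparison with the best constant

Let $\lambda'_1\ge\lambda'_2\ge\cdots$ be the eigenvalues of $P$, with eigenfunctions $\varphi_j$ that are orthonormal in $L^2(d)$. Since $|X'|\le N$, (C1) and (C8) give
$$\lambda'_j-r\le\Lambda\sqrt{A'LV/j}.\tag{C10}$$

Define $b_j=\left|\sum_xd(x)\varphi_j(x)U(x)\right|^2$. Expanding each coordinate of $U$ in the eigenbasis shows that
$$\sum_jb_j=\gamma,\qquad\sum_jb_j\lambda'_j=\sum_{x,y}\Gamma'(x,y)\,U(x)\cdot U(y)\ge(r+\delta)\gamma.\tag{C11}$$
For every unit vector $\theta$, (C7) gives
$$\sum_xd(x)\,(\theta\cdot U(x))^2\le\frac Bn\|\theta\cdot F\|_{L^2(m)}^2=\frac Bn.$$
By the Cauchy–Schwarz inequality, $b_j\le B/n$. The partial sums $S_j=b_1+\dots+b_j$, with $S_0=0$, therefore satisfy $S_j\le jB/n$. It follows that
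$$\sum_j\frac{b_j}{\sqrt j}\le2\sqrt{\frac Bn}\sum_j\left(\sqrt{S_j}-\sqrt{S_{j-1}}\right)=2\sqrt{\frac{B\gamma}n}.$$

Combining this with (C10) and (C11) gives $\delta^2\gamma\le4\Lambda^2A'LVB/n$. Since $\delta\ge\varepsilon/2$ and $\gamma\ge\eta/2$,
$$\frac{\Lambda^2}4\le\Phi^2\le\Lambda^2\,\frac{32BLA'}{\eta A}.$$
Cancel $\Lambda^2$ and insert (C9). Because $R\le\zeta^4$ and $1/A\le\zeta^2$, we obtain
$$1\le\frac{768B^2L^2}{\eta A}\,e^{-c\zeta\Phi}\le C\zeta^Ce^{-c\zeta\Phi}.$$
Thus $\Phi\le(\log C+C\log\zeta)/(c\zeta)$, which is bounded for $\zeta\ge1$ by a constant depending only on $p$ and $q$. The same is true of $\Lambda\le2\Phi$. Since $N$ was arbitrary, (14) follows. □

### D. Proof of Theorem 1

#### 1. Discretization and part (ii)

We claim that every self-adjoint, positivity preserving contraction $\mathcal H$ with $\|\mathcal H\|_{p\to q}\le V^\alpha$ satisfies
$$\sigma_n(\mathcal H)\le r+C\sqrt{V/n}.\tag{D1}$$

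Take two disjoint copies of $X$, each with measure $V\mu$, and define $\widehat{\mathcal H}(f,g)=(\mathcal Hg,\mathcal Hf)$. This operator is positivity preserving and unitarily equivalent to $\mathcal H\oplus(-\mathcal H)$. It satisfies (10), because the $\ell^q$ norm of a pair of numbers is at most its $\ell^p$ norm.

Let $0\le\lambda<\sigma_n(\mathcal H)$. By the spectral theorem, there is an $n$-dimensional space on which $\langle f,\widehat{\mathcal H}f\rangle>\lambda\|f\|_2^2$ for $f\ne0$. After a small perturbation of a basis, we may assume that this space consists of simple functions.

As in Ref. 5, let $\Pi$ be the conditional expectation onto a finite partition, with cells of positive measure, for which these functions are measurable. It is positivity preserving and contracts every $L^s$ norm. Hence $T=\Pi\widehat{\mathcal H}\Pi$, restricted to the range of $\Pi$, defines a finite model with $A=1$ and total mass $2V$. By the min–max principle, $\lambda_n(T)>\lambda$. Proposition 1 now gives (D1), and (6) follows from the second property in Sec. II.

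#### 2. Tensor powers and part (iii)

Suppose that $\mathcal K=0$. Since $\mu$ is a probability measure, $1=\|\mathcal S\|_{2\to2}\le\|\mathcal S\|_{p\to q}$, so $V\ge1$.

We may assume that $\sigma_{n+1}(\mathcal S)>r$. By (D1), this value exceeds $\sigma_\infty(\mathcal S)$. There are thus orthonormal eigenfunctions $\phi_1,\dots,\phi_{n+1}$ whose eigenvalues have moduli $1=\sigma_1\ge\dots\ge\sigma_{n+1}$.

For $p\le q$, the norm from $L^p$ to $L^q$ of a tensor product is at most the product of the norms, by Minkowski's integral inequality.[20,21] So $\|\mathcal S^{\otimes k}\|_{p\to q}\le V^{k\alpha}$. Consider the $k$-fold products with one factor from $\{\phi_2,\dots,\phi_{n+1}\}$ and all other factors equal to $\phi_1$. These are $kn$ orthonormal eigenfunctions of $\mathcal S^{\otimes k}$, with eigenvalues of modulus at least $\sigma_{n+1}(\mathcal S)$. By (D1),
$$\sigma_{n+1}(\mathcal S)\le r+C\sqrt{\frac{V^k}{kn}}\qquad\text{for all }k\ge1.$$

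If $V=1$, let $k\to\infty$. If $1<V\le2$, take $k=\lfloor1/(V-1)\rfloor$, for which $V^k/k\le2e(V-1)$. If $V>2$, take $k=1$ and use $V\le2(V-1)$. This proves (7).

#### 3. Construction of the process and part (i)

The remaining step is the classical Perron–Frobenius argument. By (5) and (6),
$$\sigma_\infty(\mathcal S)\le r+\sigma_\infty(\mathcal K)<1=\|\mathcal S\|_{2\to2}.$$
So $\mathcal S$ has a normalized eigenfunction $f$ with eigenvalue $1$ or $-1$. From $1=|\langle f,\mathcal Sf\rangle|\le\langle|f|,\mathcal S|f|\rangle\le1$, we see that $\phi=|f|$ satisfies $\mathcal S\phi=\phi$.

Let $E=\{\phi=0\}$. Then $\langle1_E,\mathcal S1_{\{\phi>1/j\}}\rangle\le j\langle1_E,\mathcal S\phi\rangle=0$ for every $j$, and so $\langle1_E,\mathcal S1_{X\setminus E}\rangle=0$. Irreducibility gives $\mu(E)=0$.

The same reasoning applies to every nonzero, nonnegative fixed function. If $g$ is fixed, then so are $|g|$ and $g_\pm$. A nonzero fixed function therefore has constant sign and cannot be orthogonal to $\phi$. Hence the eigenvalue 1 is simple.

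Define $\pi=\phi^2\mu$ and $Pg=\mathcal S(\phi g)/\phi$. This operator is positivity preserving and self-adjoint on $L^2(\pi)$, and $P1=1$. Since $X$ is standard Borel, it is induced by a transition kernel, which is reversible with respect to $\pi$ and satisfies (2). Conversely, in any representation (2), the function $\phi$ is a positive normalized fixed function of $\mathcal S$. This proves uniqueness. □

### E. Proof of Theorem 2

The upper bound follows from (7) and $\sigma_{n+1}\le1$. For the lower bound, we use products of two-state chains whose correlation is slightly above the threshold of the Bonami–Beckner inequality.[20,21]

#### 1. Two-state chains

On $\{-1,1\}$ with the uniform distribution, let $T_\lambda(a+bx)=a+\lambda bx$, where $\lambda=r+\varepsilon$ and $0\le\varepsilon\le1-r$. We claim that
$$\|T_\lambda\|_{p\to q}^{1/\alpha}\le\exp(C_3\varepsilon^2).\tag{E1}$$

For $1<s\le2$ and $|t|\le1$, all coefficients in the expansion $\|1+tx\|_s^s=\sum_{j\ge0}\binom s{2j}t^{2j}$ are nonnegative. By Bernoulli's inequality, the sum is at least $(1+(s-1)t^2)^{s/2}+\binom s4t^4$. The function $y^{2/s}$ has derivative at least 1 on $[1,\infty)$, and therefore
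$$\|1+tx\|_s^2\ge1+(s-1)t^2+\binom s4t^4.\tag{E2}$$

By positivity, it suffices to test the norm on $f=1+tx$ and $g=1+ux$ with $|t|,|u|\le1$. The Cauchy–Schwarz inequality and (E2) give
$$\langle g,T_\lambda f\rangle^2=(1+\lambda tu)^2\le\|f\|_p^2\left(1+\frac{\lambda^2u^2}{p-1}\right).$$
Put $c_0=\binom{q'}4$, which is positive by (9). Since $\lambda^2\le r^2+2\varepsilon$,
$$\frac{\lambda^2u^2}{p-1}\le(q'-1)u^2+\frac{2\varepsilon u^2}{p-1}\le(q'-1)u^2+c_0u^4+\frac{\varepsilon^2}{c_0(p-1)^2}.$$
Using (E2) again, together with $\|g\|_{q'}\ge1$, we obtain $\langle g,T_\lambda f\rangle^2\le(1+C\varepsilon^2)\|f\|_p^2\|g\|_{q'}^2$. This proves (E1).

#### 2. Products

Let $I_k$ be the identity on $k$ points with the uniform distribution, so that $\|I_k\|_{p\to q}=k^\alpha$. Choose
$$k=\max\{1,\lfloor V/2\rfloor\},\qquad l=\lceil n/k\rceil,\qquad\varepsilon=\min\left\{1-r,\sqrt{\frac{\log(V/k)}{C_3l}}\right\},$$
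and set $T=I_k\otimes T_\lambda^{\otimes l}$. By (E1), $\|T\|_{p\to q}\le V^\alpha$. At least $k(l+1)\ge n+1$ eigenvalues of $T$ are no smaller than $r+\varepsilon$.

If $V<2$, then $k=1$, $l=n$, and $\log V\ge(V-1)/2$. If $V\ge2$, then $V/k\ge2$ and $l\le1+4n/V$. In both cases,
$$\sigma_{n+1}(T)-r\ge\varepsilon\ge c\min\left\{1,\sqrt{(V-1)/n}\right\}.\tag{E3}$$

#### 3. Continuous kernels

Partition $\mathbb R$ into $k2^l$ intervals of equal Gaussian measure. Let $\mathcal J$ map functions on the states of $T$ to the corresponding step functions, and let $\mathcal O_t$ be the Ornstein–Uhlenbeck semigroup. For $t>0$, define
$$\mathcal S^{(t)}=\mathcal O_t\,\mathcal J\,T\mathcal J^*\mathcal O_t.$$
The factors other than $T$ preserve constants and contract every $L^s$ norm. Hence $\mathcal S^{(t)}$ has finite rank, spectral radius 1, and $\|\mathcal S^{(t)}\|_{p\to q}\le V^\alpha$. Its kernel is symmetric. It is also continuous and positive, because $\mathcal O_t$ maps the indicator of each interval to a positive continuous function.

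Since $\mathcal J$ has finite rank, $\mathcal S^{(t)}\to\mathcal JT\mathcal J^*$ in operator norm as $t\to0$. Therefore $\sigma_{n+1}(\mathcal S^{(t)})\to\sigma_{n+1}(T)$, and (E3) gives the lower bound in (8). □

---

[1] H. Wu and F. Noé, "Gaussian Markov transition models of molecular kinetics," J. Chem. Phys. **142**, 084104 (2015).

[2] J.-H. Prinz, H. Wu, M. Sarich, B. Keller, M. Senne, M. Held, J. D. Chodera, C. Schütte, and F. Noé, J. Chem. Phys. **134**, 174105 (2011).

[3] L. Gross, J. Funct. Anal. **10**, 52 (1972).

[4] B. Simon and R. Høegh-Krohn, J. Funct. Anal. **9**, 121 (1972).

[5] L. Miclo, "On hyperboundedness and spectrum of Markov operators," Invent. Math. **200**, 311 (2015).

[6] F.-Y. Wang, "Criteria of spectral gap for Markov operators," J. Funct. Anal. **266**, 2137 (2014); arXiv:1305.4460.

[7] J. Glück, "Spectral gaps for hyperbounded operators," Adv. Math. **362**, 106958 (2020); arXiv:1802.09422.

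[8] B. Simon, Proc. Am. Math. Soc. **55**, 376 (1976).

[9] O. S. Rothaus, J. Funct. Anal. **42**, 102 (1981).

[10] F.-Y. Wang, Proc. Am. Math. Soc. **132**, 2629 (2004).

[11] J. R. Lee, S. Oveis Gharan, and L. Trevisan, J. ACM **61**, 37 (2014); arXiv:1111.1055.

[12] A. Louis, P. Raghavendra, P. Tetali, and S. Vempala, in *Proceedings of the 44th ACM Symposium on Theory of Computing* (ACM, 2012), pp. 1131–1140.

[13] Y. Li, "A sharp higher-order Cheeger inequality," arXiv:2609.35369 (2026).

[14] D. Levin and M. Solomyak, J. Anal. Math. **71**, 173 (1997).

[15] E. Nelson, J. Funct. Anal. **12**, 211 (1973).

[16] L. Gross, Am. J. Math. **97**, 1061 (1975).

[17] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, Cham, 2014), Sec. 5.2.

[18] E. M. Stein, Proc. Natl. Acad. Sci. U.S.A. **47**, 1894 (1961).

[19] G.-C. Rota, Bull. Am. Math. Soc. **68**, 95 (1962).

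[20] A. Bonami, Ann. Inst. Fourier **20**, 335 (1970).

[21] W. Beckner, Ann. Math. **102**, 159 (1975).
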